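# Sharp Rates for Personalized Relaxed Initialization in Federated Learning: Convergence and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) trains one model on many heterogeneous clients, and its local steps cause client drift. The *FedInit* method counters this drift by starting client $i$ at $w+\beta(w-v_i)$, where $w$ is the global model and $v_i$ is the client's last local model. Its existing guarantee has the same order as that of *FedAvg*. We determine what the method achieves on smooth non-convex objectives when $N$ of $C$ clients are sampled per round. For $N\le C/2$, there is a sharp convergence threshold at $\beta=N/(C-N)$. For $N\le C/3$, we prove upper and lower bounds over all constant learning rates and all $\beta\ge0$ that match up to absolute constants. They show that relaxed initialization improves the drift term of *FedAvg* from $T^{-2/3}$ to $T^{-4/5}$, and no further. We then pass this limit with a schedule that removes the drift term and attains the optimal leading term $\sqrt{LD\sigma_l^2/(NKT)}$, with only logarithmic dependence on heterogeneity. The server still does nothing but average. We also prove linear convergence under the PŁ-condition with interpolation, and we find the exact exponent of uniform stability.

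## 1 Introduction

In FL (McMahan et al., 2017), a server repeatedly sends a model to a few clients, lets them train it locally, and averages the results. When the data are heterogeneous, the local models move towards different optima. This effect is known as client drift (Karimireddy et al., 2020).

Sun et al. (2023) and Shen et al. (2026) proposed an inexpensive remedy, the personalized relaxed initialization (RI), and called the resulting method *FedInit*. With $K$ local steps, learning rate $\eta\le1/(NKL)$ and a small constant $\beta$, Theorem 1 of Shen et al. (2026) states

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le \mathcal O\Big(\frac{D}{\eta KT}+\frac{\eta L(\sigma_l^2+K\sigma_g^2)}{N}\Big),\tag{1}
$$

minus a term that does not change the order. Here $L$ is the smoothness constant, $D$ is the initial gap, $\sigma_l^2$ is the gradient variance and $\sigma_g^2$ is the heterogeneity.

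**Motivation.** Bound (1) also holds for *FedAvg*, so it does not tell us whether RI can improve a rate. Moreover, its proof discards the client average of $w-v_i$. This average vanishes under full participation, but not when inactive clients keep old models. We show that it acts as a momentum with coefficient $(1-N/C)(1+\beta)$. It can therefore make the method faster than *FedAvg*, and it can also make the method diverge.

Our contributions are the following.

- We find the admissible range of $\beta$ (Theorems 1 and 2). In particular, (1) cannot hold for any $\beta>0$ chosen independently of $N/C$.
- We find the exact worst-case rate of *FedInit* with constant parameters, which separates it from *FedAvg* (Theorem 3).
- We give a schedule that eliminates $K\sigma_g^2$ from the leading term of (1) and has no drift term (Theorem 4).
- We improve the $\widetilde{\mathcal O}(T^{-2})$ rate under the PŁ-condition and interpolation to a linear rate (Theorem 5), and we determine the stability exponent (Theorem 6).

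## 2 Related Work

**Consistency and Convergence in FL.** The closest works are the two papers on *FedInit*. Sun and Tao (2026) restate a bound of the form (1), and Li et al. (2024) study a decentralized version. For *FedAvg* with plain averaging, non-convex upper bounds contain a $T^{-2/3}$ drift term (Karimireddy et al., 2020; Koloskova et al., 2020; Wang et al., 2026). Woodworth et al. (2020) and Glasgow et al. (2022) prove convex lower bounds, and we borrow their use of a piecewise quadratic.

A server learning rate can suppress the drift term (Karimireddy et al., 2020; Yang et al., 2021). Control variates also remove $\sigma_g$ (Karimireddy et al., 2020; Cheng et al., 2024). Momentum is known to act as a larger outer learning rate (Khaled et al., 2025), and staleness is known to induce momentum in asynchronous SGD (Mitliagkas et al., 2016). Our auxiliary sequence adapts the usual heavy-ball one (Ghadimi et al., 2015) to randomly refreshed client states. Our schedule builds on the periodic amplification of Wang and Ji (2022).

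**Generalization in FL.** We use the uniform stability framework and the burn-in argument of Hardt et al. (2016). Zhang et al. (2022) study its tightness for SGD. Shen et al. (2026, Theorem 5) state that RI improves the stability bound by a constant factor. Sun and Tao (2026) observe that a condition in that proof can fail late in training when $\beta>0$ is fixed. Theorem 6 settles this case.

## 3 Methodology

### 3.1 Preliminaries

We minimize $f=\frac1C\sum_{i=1}^Cf_i$, whose infimum is $f^\star$. In each round, the server draws a fresh uniformly random set $\mathcal N^t$ of $N$ clients, where $1\le N<C$. We write

$$
p=\frac NC,\qquad \beta_c=\frac{N}{C-N},\qquad h=\eta K,\qquad \theta=p-\beta(1-p).
$$

Thus $\theta>0$ exactly when $\beta<\beta_c$. Hidden constants are absolute, except in Section 4.3 and Appendix B.

### 3.2 Personalized Relaxed Initialization

*FedInit* starts with $v_i^0=w^0$. In round $t$, each client $i\in\mathcal N^t$ computes

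$$
w_{i,0}^t=w^t+\beta(w^t-v_i^t),\qquad w_{i,k+1}^t=w_{i,k}^t-\eta g_{i,k}^t,\qquad v_i^{t+1}=w_{i,K}^t,
$$

where $g_{i,k}^t$ is a stochastic gradient of $f_i$ at $w_{i,k}^t$. The other clients keep $v_i^{t+1}=v_i^t$. The server sets $w^{t+1}=\frac1N\sum_{i\in\mathcal N^t}v_i^{t+1}$. By *FedAvg* we mean the case $\beta=0$.

Our analysis rests on an identity that holds on every sample path. Let $\bar v^t$ be the mean of all $C$ stored models. For $\beta<\beta_c$, put $z^t=w^t+\frac\beta\theta(w^t-\bar v^t)$. Then

$$
z^{t+1}=z^t-\frac{\gamma}{NK}\sum_{i\in\mathcal N^t}\sum_{k<K}g_{i,k}^t,\qquad \gamma=\alpha h,\qquad \alpha=\frac p\theta=\frac1{1-\beta/\beta_c}.\tag{2}
$$

So RI multiplies the global step by $\alpha$ without lengthening the local trajectories.

### 3.3 Scheduled Relaxed Initialization

The scheduled method uses the same updates and changes only $\beta$ and $\eta$. Given $\varepsilon\in(0,p]$ and $\gamma>0$, set

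$$
J=\lceil8\log(1/\varepsilon)\rceil,\quad n=\lceil2J/p\rceil,\quad \bar\beta=n/\varepsilon,\quad n'=\lceil p^{-1}\log(\bar\beta^2/\varepsilon^4)\rceil,\quad \eta=\frac{\gamma\beta_c}{KJ\bar\beta}.
$$

Repeat the following cycle.

1. Run $n$ rounds with $\beta=\beta_c$. Each client uses learning rate $\eta$ on its first $J$ selections in this phase, and zero afterwards.
2. Run $n$ rounds with $\beta=\beta_c$ and learning rate zero.
3. Run one round with $\beta=\bar\beta$ and learning rate zero.
4. Run $n'$ rounds with $\beta=0$ and learning rate zero.

Each client needs one additional counter. All of these rounds count towards $T$.

## 4 Theoretical Analysis

We state the assumptions first, then the optimization results, and then the stability result. The proofs are in Appendices A and B.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(w^0)-f^\star\le D$.

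**Assumption 2 (Stochastic gradients).** Each stochastic gradient uses fresh independent randomness, is unbiased, and satisfies $\mathbb E\|g_i(w)-\nabla f_i(w)\|^2\le\sigma_l^2+B_l^2\|\nabla f(w)\|^2$.

**Assumption 3 (Heterogeneity).** For all $w$, $\frac1C\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2+B_g^2\|\nabla f(w)\|^2$.

**Assumption 4 (PŁ-condition).** For all $w$, $\mu(f(w)-f^\star)\le\|\nabla f(w)\|^2$.

Put $\sigma^2=\sigma_g^2+\sigma_l^2/K$ and $B^2=B_g^2+B_l^2/K$. The setting of (1) has $B=0$. The local and global interpolation conditions of Shen et al. (2026) together imply Assumptions 2 and 3 with $\sigma=0$.

### 4.2 Optimization Analysis

Let $\mathcal E_T$ denote the left side of (1). Table 1 summarizes the tuned rates for $B=0$ and $N\le C/3$.

**Table 1.** Rates for $\mathcal E_T$.

| Method | Leading term | Remaining terms |
|---|---|---|
| Bound (1), best allowed $\eta$ | $\sqrt{LD\sigma^2/(NT)}$ | $NLD/T$ |
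| *FedAvg* (tight) | $\sqrt{LD\sigma^2/(NT)}$ | $LD/T+(LD\sigma/T)^{2/3}$ |
| *FedInit*, constant parameters (tight) | $\sqrt{LD\sigma^2/(NT)}$ | $LD/T+\min\{(LD\sigma/T)^{2/3},(L^2D^2\sigma/(pT^2))^{2/5}\}$ |
| *FedInit*, scheduled | $\sqrt{LD\sigma_l^2/(NKT)}$ | $\widetilde{\mathcal O}(LD/(pT))$ |

**Theorem 1.** *Let Assumptions 1–3 hold and let $0\le\beta<\min\{1,\beta_c\}$. Put $\kappa=1/(1-\beta)$, $\omega=\beta/(\beta+\theta)$ and $\Upsilon=\kappa\gamma L/N+2\kappa^2h^2L^2$. If*

$$
\max\{\gamma L,\ \kappa\omega\gamma L/\theta,\ B^2\Upsilon\}\le1/200,\tag{3}
$$

*then for all $T\ge1$,*

$$
\mathcal E_T\le\Big(1-\frac\beta{\beta_c}\Big)\frac{7D}{\eta KT}+100\,\Upsilon\sigma^2 .
$$

**Theorem 2.** *Let $\beta>\beta_c$. For every $\eta,K,L$ there is $\lambda\in(0,L]$ such that $\mathcal E_T$ grows exponentially in $T$ on the instance $f_i(w)=\lambda w^2/2$, with exact gradients and $w^0\ne0$.*

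**Remark 1.** For $N\le C/2$, these theorems locate the threshold exactly. The instance in Theorem 2 satisfies every optimization assumption of Shen et al. (2026). The explicit restriction in their proof of (1), $141\beta^2<1$, is therefore insufficient. For example, it admits $\beta=0.06$ at 5% participation, where $\beta_c=1/19$.

For the next theorem, fix $L,D,\sigma_l,\sigma_g$. Let $\mathcal E^\star(\eta,\beta)$ be the supremum of $\mathcal E_T$ over all instances satisfying Assumptions 1–3 with $B=0$.

**Theorem 3.** *Let $N\le C/3$, $K\ge2$ and $T\ge1$, and define*

$$
\mathcal R=\frac{LD}T+\sqrt{\frac{LD\sigma^2}{NT}}+\min\Big\{\Big(\frac{LD\sigma}{T}\Big)^{2/3},\Big(\frac{L^2D^2\sigma}{pT^2}\Big)^{2/5}\Big\}.
$$

*Then*

$$
\min\{LD,\mathcal R\}\ \lesssim\ \inf_{\eta>0,\ \beta\ge0}\mathcal E^\star(\eta,\beta)\ \lesssim\ \mathcal R .
$$

*If $\beta$ is fixed at zero, both bounds hold with the minimum in $\mathcal R$ replaced by its first entry.*

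**Remark 2.** The bounds match whenever $\mathcal R$ improves on the trivial estimate $\|\nabla f(w^0)\|^2\le2LD$. The rate $\mathcal R$ is never of larger order than the first row of Table 1.

When $LD$ and $\sigma$ are of order one, both (1) and *FedAvg* need $T\gtrsim N^3$ rounds to reach linear speedup in $N$. *FedInit* needs $T\gtrsim\min\{N^3,N^{5/3}p^{-4/3}\}$. Thus constant RI improves the order precisely when $N\gg\sqrt C$.

**Theorem 4.** *Let Assumptions 1–3 hold with $B=0$, and let $N\le C/3$. For every $T\ge1$ there are $\varepsilon$ and $\gamma$, given in Appendix A.5, such that the method of Section 3.3 satisfies*

$$
\mathcal E_T\lesssim\sqrt{\frac{LD\sigma_l^2}{NKT}}+\frac{LD}{pT}\log\Big(\frac1p+\frac{\sigma^2T}{LD}\Big).
$$

**Remark 3.** This is a linear speedup in both $N$ and $K$. By Theorem 3, no constant parameters achieve it when $K\sigma_g^2\gg\sigma_l^2$. With exact gradients, the rate improves from $\Theta(T^{-1/2})$ to $\widetilde{\mathcal O}(T^{-1})$. The leading term is optimal among all methods that make $NKT$ calls to a bounded-variance gradient oracle (Arjevani et al., 2023).

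**Theorem 5.** *Assume the conditions of Theorem 1 and Assumption 4. With $\delta=\min\{\mu\gamma/8,\theta/(4\kappa)\}$,*

$$
\mathbb Ef(w^T)-f^\star\le76\kappa\big(e^{-\delta T}D+12\gamma\Upsilon\sigma^2/\delta\big).
$$

**Remark 4.** Under interpolation, the convergence is linear at a constant learning rate. Theorem 4 of Shen et al. (2026) has an error floor proportional to $\eta^2$ and gives $\widetilde{\mathcal O}(T^{-2})$.

### 4.3 Generalization Analysis

Now each client holds $S$ samples, and each local step draws one of them uniformly. Every sample loss is $L$-smooth and $L_G$-Lipschitz, with values in $[0,U]$. Let $w^T$ and $\widetilde w^T$ be trained with the same randomness on datasets that differ in one sample.

Let $\mathcal E_{\rm stab}$ be the supremum of $\mathbb E|f(w^T;\mathfrak z)-f(\widetilde w^T;\mathfrak z)|$ over such losses, datasets and test samples $\mathfrak z$. It bounds the expected generalization gap (Hardt et al., 2016).

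**Theorem 6.** *Let $\eta_t=c/(t+1)$, let $0\le\beta<\min\{1,\beta_c\}$, and put $\nu=\alpha cKL$. Then*

$$
\mathcal E_{\rm stab}=\mathcal O\big(T^{\nu/(1+\nu)}/S\big).
$$

*A matching lower bound holds for all sufficiently large $T$ and all $S\ge T^2$. The constants do not depend on $T$, $S$ or the dimension.*

**Remark 5.** Theorem 5 of Shen et al. (2026) states the exponent $cKL/(1+cKL)$ for this quantity. That exponent cannot hold for a fixed $\beta>0$ in the range above, because $\alpha>1$.

**Discussion.** The natural comparison with *FedAvg* is at equal effective step $\gamma$. In that comparison RI keeps the same stability exponent and, for $N\le C/3$, divides the drift term of Theorem 1 by a factor of order $\alpha^2$.

Our results concern what initialization can achieve with an averaging server. They do not improve the minimax rate over all FL methods. In particular, *SCAFFOLD* has the leading term of Theorem 4 and a smaller second term, using control variates and twice the communication per round. The lower bound in Theorem 3 is for the criterion in (1), and does not cover other output rules. The schedule uses a very small $\eta$ and a large $\bar\beta$, and we have not tested it numerically.

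## 5 Conclusion

Under partial participation, relaxed initialization is a momentum method whose memory is held by the clients. This determines its convergence threshold, its exact rate with constant parameters, and its stability exponent. At the threshold, the memory sums gradients without loss, and a schedule can use this to remove the effect of heterogeneity up to a logarithm. The exact rate for $N>C/3$ remains open.

## Appendix A. Proof of Optimization

### A.1 Some Notations

We drop the index $t$ and mark round $t+1$ by a superscript $+$. For the analysis, all clients perform their local steps, and $\mathcal N$ is drawn independently afterwards. Define

$$
G_i=\frac1K\sum_{k<K}g_{i,k},\quad G=\frac1N\sum_{i\in\mathcal N}G_i,\quad m=w-\bar v,\quad \xi=\frac1N\sum_{i\in\mathcal N}v_i-\bar v,\quad V=\frac1C\sum_i\mathbb E\|v_i-\bar v\|^2 .
$$

Given the past, $\xi$ is centered. Also $\mathbb E\|\xi\|^2=sV$, where $s=\frac{C-N}{N(C-1)}\le\frac1N$.

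Put $u=p(1+\beta)=\theta+\beta$ and $\rho=1-\theta=(1-p)(1+\beta)$. For every $\beta\ge0$, the updates give

$$
w^+=w+\beta(m-\xi)-hG,\quad \bar v^+=\bar v+u(m-\xi)-phG,\quad m^+=\rho m+\theta\xi-(1-p)hG.\tag{4}
$$

For $\beta<\beta_c$, we have $z=(uw-\beta\bar v)/\theta$. Put $d=z-\bar v=um/\theta$ and $\chi=\rho\omega=\beta/\beta_c$. Then (4) yields

$$
z^+=z-\gamma G,\quad d^+=\rho d+u\xi-\rho\gamma G,\quad w=z-\omega d,\quad w_{i,0}=z-\chi d-\beta(v_i-\bar v).\tag{5}
$$

This proves (2). Let $\bar g$ be the mean of $G$ given the past, and set

$$
X=\mathbb E\|d\|^2,\qquad R=\frac1{CK}\sum_{i}\sum_{k<K}\mathbb E\|w_{i,k}-z\|^2,\qquad \Gamma=\mathbb E\|\nabla f(z)\|^2+L^2R,
$$

$$
\hat\sigma^2=\sigma^2+2B^2\Gamma,\qquad Y=\gamma^2\Big(\frac\Gamma\theta+\frac{\hat\sigma^2}N\Big),\qquad A=\omega^2X+\beta^2V .
$$

All these quantities are finite by induction, and $X_0=V_0=0$.

### A.2 Some Important Lemmas

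Here and in A.3, the conditions of Theorem 1 hold.

**Lemma 1 (Bounded updates).** *We have $\mathbb E\|\bar g-\nabla f(z)\|^2\le L^2R$ and $\mathbb E\|\bar g\|^2\le2\Gamma$. Moreover,*

$$
\mathbb E\|G\|^2\le3\Big(\Gamma+\frac{\hat\sigma^2}N\Big),\qquad \frac1C\sum_i\mathbb E\|G_i\|^2\le3(\Gamma+\hat\sigma^2),\qquad R\le2A+6h^2(\Gamma+\hat\sigma^2).
$$

*Proof.* The first two bounds follow from Jensen's inequality and smoothness.

Split $g_{i,k}$ into $\nabla f_i(z)$, the difference $\nabla f_i(w_{i,k})-\nabla f_i(z)$, and the noise. The noise terms are orthogonal, and their average variance is at most $\sigma_l^2+2B_l^2\Gamma$. Hence the three corresponding parts of $G$ have second moments at most

$$
\mathbb E\|\nabla f(z)\|^2+s(\sigma_g^2+B_g^2\Gamma),\qquad L^2R,\qquad \frac{\sigma_l^2+2B_l^2\Gamma}{NK}.
$$

This gives the bound on $G$. The same splitting shows that $\frac1C\sum_i\mathbb E\|\frac1K\sum_{l<k}g_{i,l}\|^2\le3(\Gamma+\hat\sigma^2)$ for every $k\le K$. Finally, (5) gives $\frac1C\sum_i\mathbb E\|w_{i,0}-z\|^2=\chi^2X+\beta^2V\le A$. These two facts give the remaining bounds. ∎

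**Lemma 2 (Bounded divergence).**

$$
X^+\le(1-\theta)X+2u^2sV+8Y,\tag{6}
$$

$$
X^++V^+\le\Big(1-\frac\theta2\Big)X+\Big(1-\frac p{2\kappa}\Big)V+22\kappa Y+3\kappa ph^2\hat\sigma^2.\tag{7}
$$

*Proof.* By (5),

$$
X^+=\rho^2X-2\rho^2\gamma\,\mathbb E\langle d,\bar g\rangle+\mathbb E\|u\xi-\rho\gamma G\|^2 .
$$

The middle term is at most $\rho^2\theta X+2Y$. The last is at most $2u^2sV+6Y$. Since $\rho^2(1+\theta)\le1-\theta$, we get (6).

For (7), note that $X+V=\frac1C\sum_i\mathbb E\|v_i-z\|^2$ and $z-\bar v^+=\rho d+u\xi+\theta\gamma G$. Therefore

$$
X^++V^+=\frac1C\sum_i\mathbb E\|v_i^+-z\|^2-2\gamma\,\mathbb E\langle\rho d+u\xi,G\rangle+(1-2\theta)\gamma^2\mathbb E\|G\|^2 .
$$

The first term on the right equals

$$
(1-p)(X+V)+\frac pC\sum_i\mathbb E\|\chi d+\beta(v_i-\bar v)+hG_i\|^2.\tag{8}
$$

By convexity, $\|\beta x+y\|^2\le\beta\|x\|^2+\kappa\|y\|^2$. Also $1-p+p\chi^2\le1-\theta$ and $ph=\theta\gamma$. Thus

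$$
\begin{aligned}
X^++V^+\le{}&(1-\theta)X+(1-p/\kappa)V+2\gamma(\theta\chi-\rho)\mathbb E\langle d,\bar g\rangle\\
&-2\gamma u\,\mathbb E\langle\xi,G\rangle+3Y+3\kappa ph^2(\Gamma+\hat\sigma^2).
\end{aligned}
$$

Since $|\theta\chi-\rho|\le1$, the first inner-product term is at most $\theta X/2+4Y$. Since $u\le2p$ and $ps\le1/2$, we have $u^2s\le2p$. So the second inner-product term is at most $pV/(2\kappa)+12\kappa Y$. Using $ph^2\Gamma\le Y$ gives (7). ∎

### A.3 Expanding the Smoothness Iteration

Fix $0\le\delta\le\theta/(4\kappa)$. For a sequence $Z$, write $\langle Z\rangle=\sum_{t<T}(1-\delta)^{T-1-t}Z_t$. Then

$$
\langle Z^+\rangle=Z_T-(1-\delta)^TZ_0+(1-\delta)\langle Z\rangle .
$$

Summing (7) with these weights, and then (6), gives

$$
\langle V\rangle\le\kappa^2\Big(\frac{88}p\langle Y\rangle+12h^2\langle\hat\sigma^2\rangle\Big),\qquad X_T+\frac{3\theta}4\langle X\rangle\le456\kappa^2\langle Y\rangle.\tag{9}
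$$

For the second bound we used $u^2s\le2p$ and $u^2sh^2\hat\sigma^2\le4Y$.

Since $\beta^2/p\le4\omega^2/\theta$, it follows that $\langle A\rangle\le960\kappa^2\omega^2\langle Y\rangle/\theta+12\kappa^2\beta^2h^2\langle\hat\sigma^2\rangle$. By (3),

$$
L^2\langle A\rangle\le0.024\langle\Gamma\rangle+\Big(\frac{4.8\kappa\gamma L}N+12\kappa^2\beta^2h^2L^2\Big)\langle\hat\sigma^2\rangle.\tag{10}
$$

Let $\Phi=\mathbb Ef(z)-f^\star$. Smoothness and Lemma 1 give

$$
\Phi^+-\Phi\le\gamma\Big[-\frac\Gamma2+L^2R+\frac{3\gamma L}2\Big(\Gamma+\frac{\hat\sigma^2}N\Big)\Big].
$$

Insert the bound on $R$ and (10). Use $h\le\gamma$ and $24\kappa^2\beta^2+6\le24\kappa^2$. The result is $\langle\Phi^+-\Phi\rangle\le-0.44\gamma\langle\Gamma\rangle+12\gamma\Upsilon\langle\hat\sigma^2\rangle$. By (3), $\Upsilon\hat\sigma^2\le\Upsilon\sigma^2+\Gamma/100$, so

$$
\langle\Phi^+-\Phi\rangle\le-0.32\gamma\langle\Gamma\rangle+12\gamma\Upsilon\sigma^2\langle1\rangle.\tag{11}
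$$

**Proof of Theorem 1.** Take $\delta=0$. Then (11) gives $0.32\langle\Gamma\rangle\le D/\gamma+12T\Upsilon\sigma^2$. By (5), $\mathbb E\|\nabla f(w)\|^2\le2\Gamma+2L^2A$. By (10), $L^2\langle A\rangle\le0.084\langle\Gamma\rangle+6T\Upsilon\sigma^2$. Hence $\mathcal E_T\le7D/(\gamma T)+100\Upsilon\sigma^2$. ∎

**Proof of Theorem 5.** The PŁ-condition gives $\delta\Phi\le\gamma\Gamma/8$. So (11) implies

$$
\Phi_T+0.19\gamma\langle\Gamma\rangle\le\Psi:=e^{-\delta T}D+12\gamma\Upsilon\sigma^2/\delta .
$$

By (9) and (3),

$$
L\omega^2X_T\le456\kappa\gamma\big(0.015\langle\Gamma\rangle+\Upsilon\sigma^2/\delta\big)\le74\kappa\Psi .
$$

Smoothness gives $f(w)-f^\star\le2(f(z)-f^\star)+L\|w-z\|^2$, and the claim follows. ∎

### A.4 Divergence and the Matching Lower Bound

For $0<\lambda<1/\eta$, put $q=(1-\eta\lambda)^K$, $\ell=1-q$ and $\hat\rho=q\rho$. All our examples reduce to the scalar system

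$$
y_{t+1}=q\big((1+\beta)y_t-\beta\bar y_t\big)+\phi_t,\qquad \bar y_{t+1}=(1-p)\bar y_t+py_{t+1}.\tag{12}
$$

Eliminating $\bar y$ gives, for $t\ge1$,

$$
y_{t+1}-(1+\hat\rho-p\ell)y_t+\hat\rho y_{t-1}=\phi_t-(1-p)\phi_{t-1}.\tag{13}
$$

If the initial state is zero, (13) also holds at $t=0$ with $y_{-1}=\phi_{-1}=0$. In that case $y_t=\sum_{j<t}I_{t-1-j}\phi_j$, where the impulse response has $I_0=1$ and $I_1=\hat\rho+pq$.

Let $r_t$ solve (12) with $y_0=\bar y_0=1$ and $\phi=0$. Then $1-r_t$ solves (12) with zero initial state and $\phi_t=\ell$. Hence

$$
1-r_t=\ell\sum_{j<t}I_j.\tag{14}
$$

On the instance $f_i(w)=\lambda w^2/2$ with exact gradients, $\mathbb Ew^t=r_tw^0$. If the initial gap is $D$, this gives

$$
\mathcal E_T\ge\frac{2\lambda D}T\sum_{t<T}r_t^2.\tag{15}
$$

Let $\tau\in[1,\infty]$ be the first $t$ with $r_t\le1/2$.

**Lemma 3 (Free response).**

*(i) If $\hat\rho\ge1$, then $\sum_{t<T}r_t^2\ge T/20$. If $\hat\rho>1$, this sum grows exponentially.*

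*(ii) If $\hat\rho<1$ and $\tau<\infty$, then $\max\{1/\tau,1-\hat\rho\}\le2\ell(1+p\tau)$.*

*Proof.* (i) The characteristic polynomial of (13) is positive at $1$. Its roots $x_1,x_2$ have positive sum and product $\hat\rho$. So they are either conjugate with modulus $\sqrt{\hat\rho}$, or both real and greater than $1$. Thus $x_*=\min_j|x_j|\ge1$, with strict inequality if $\hat\rho>1$.

Apply the Cayley–Hamilton theorem to the $t$-th power of the companion matrix. This gives $(x_1x_2)^t=(x_1^t+x_2^t)r_t-r_{2t}$. Hence $x_*^t\le2|r_t|+|r_{2t}|$, and so $x_*^{2t}\le5(r_t^2+r_{2t}^2)$. Summing over $0\le t\le(T-1)/2$ proves (i).

(ii) The decrements $e_t=r_t-r_{t+1}$ satisfy $e_0=\ell$ and $e_t=\hat\rho e_{t-1}+p\ell r_t$. For $t<\tau$, induction gives $1/2<r_t\le1$ and $0\le e_t\le\ell(1+pt)$. Therefore

$$
\tfrac12\le\sum_{t<\tau}e_t\le\ell\tau(1+p\tau).
$$

Summing the recursion also gives $(1-\hat\rho)\sum_{t<\tau}e_t\le\ell(1+p\tau)$. ∎

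**Proof of Theorem 2.** Here $\rho>1$. Choose $\lambda$ small enough that $\hat\rho>1$, and apply (15) and Lemma 3(i). ∎

For the rest of A.4, let $p\le1/3$, $K\ge2$ and $\lambda=\min\{L/2,1/(4h)\}$. Then $q\ge3/4$ and $\frac34h\lambda\le\ell\le h\lambda$.

Given a function $f$, let client $i$ have the two equally likely sample losses $f(w)+(\zeta_i\pm\sigma_l)w$. Each of the values $\zeta_i=\sigma_g$ and $\zeta_i=-\sigma_g$ is assigned to $\lfloor C/2\rfloor$ clients. Any remaining client has $\zeta_i=0$. Then $\sum_i\zeta_i=0$, and at least two thirds of the clients have $|\zeta_i|=\sigma_g$.

**Lemma 4 (Sampling error).** *If $\hat\rho<1$ and $\tau\le T/2$, then $\mathcal E^\star\gtrsim\sigma^2/(N\tau)$.*

*Proof.* Assume $\sigma>0$. Take $f(w)=\lambda w^2/2$ and $w^0=0$. Since $q(1+\beta)<3/2$, we have $q\beta\le3/4$.

A local run returns $qw_{i,0}^t-b_i^t$, where $b_i^t$ is $\ell\zeta_i/\lambda$ plus centered gradient noise. The averages $b^t$ of $b_i^t$ over $\mathcal N^t$ are i.i.d. and centered. Write $\overline{\zeta^2}=\frac1C\sum_i\zeta_i^2$. Their variance is

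$$
\varsigma^2=\frac{\ell^2}{\lambda^2}s\overline{\zeta^2}+\frac{\eta^2\sigma_l^2}N\sum_{k<K}(1-\eta\lambda)^{2k}\ge\frac{4\ell^2\sigma^2}{9\lambda^2N},
$$

by Cauchy–Schwarz and $s\ge2/(3N)$.

On each sample path, $\bar v^+=(1-p)\bar v+pw^+-p\xi$. So $w^t$ solves (12) with zero initial state and

$$
\phi_t=-b^t-q\beta\Big(\xi^t-p\sum_{j<t}(1-p)^{t-1-j}\xi^j\Big).
$$

Therefore $w^t=-\sum_{j<t}(I_{t-1-j}b^j+I'_{t-1-j}\xi^j)$ for a deterministic sequence $I'$. Young's convolution inequality gives $\|I'\|\le2q\beta\|I\|$, where both norms are Euclidean over the indices $0,\dots,t-1$.

For $l\ne j$ we have $\mathbb E\xi^lb^j=0$. Also $\mathbb E\xi^jb^j=s\ell c_j/\lambda$, where $c_j=\frac1C\sum_i\zeta_i\mathbb Ev_i^j$. The updates give $c_0=0$ and

$$
c_{j+1}=\big(1-p(1+q\beta)\big)c_j-p\ell\,\overline{\zeta^2}/\lambda .
$$

The coefficient of $c_j$ lies in $(0,1)$, so $|\mathbb E\xi^jb^j|\le\varsigma^2/(1+q\beta)$. By Bessel's inequality,

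$$
\mathbb E(w^t)^2\ge\sum_{j<t}\frac{(\mathbb Ew^tb^j)^2}{\varsigma^2}\ge\varsigma^2\Big(\|I\|-\frac{\|I'\|}{1+q\beta}\Big)^2\ge\frac{\varsigma^2\|I\|^2}{49}.
$$

For $t\ge\tau$, (14) gives $\|I\|^2\ge1/(4\ell^2\tau)$. Thus $\mathbb Ef'(w^t)^2\ge\sigma^2/(441N\tau)$ in at least half of the rounds. ∎

**Lemma 5 (Client drift).** *Let $T\ge2$. If $1/T+|1-\hat\rho|\le11\ell(1+pT)$, then $\mathcal E^\star\gtrsim\ell^2\sigma^2$. If $\hat\rho\ge2$, then $\mathcal E^\star\gtrsim\ell^4\sigma^2$.*

*Proof.* Take $f'(w)=\lambda w+\frac\lambda2|w|$ and $w^0=0$. This $f$ is $L$-smooth, and $|f'(w)|\ge\lambda|w|/2$. Put $a_k=\frac1C\sum_i\mathbb E|w_{i,k}^t|$ and $\bar a=\frac1K\sum_{k<K}a_k$. Then $y_t=-\mathbb Ew^t$ solves (12) with zero initial state and

$$
\phi_t=\frac{\eta\lambda}2\sum_{k<K}(1-\eta\lambda)^{K-1-k}a_k\ge\frac38h\lambda\bar a .
$$

We first bound $\bar a$ from below. Let $j=\lfloor K/2\rfloor\ge K/3$, and let $\Xi$ be a sum of $j$ independent noises $\pm\sigma_l$. Its second and fourth moments give $\mathbb E|\Xi|\ge\sigma_l\sqrt{j/3}$. By symmetry and Jensen's inequality,

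$$
\frac1C\sum_i\mathbb E|j\zeta_i+\Xi|\ge\max\Big\{\frac23j\sigma_g,\ \sigma_l\sqrt{j/3}\Big\}\ge\frac{K\sigma}7 .
$$

Summing the local updates from $k$ to $k+j-1$ therefore gives $\eta K\sigma/7\le a_k+a_{k+j}+\frac38\bar a$ for $0\le k<j$. Summing over $k$ yields $\bar a\ge h\sigma/25$. So in every round,

$$
\phi_t\ge\phi:=3h^2\lambda\sigma/200 .
$$

Multiply (13) by $\psi_t=(T-1-t)_+^2$ and sum over $t\ge0$. Because $\psi$ is nonincreasing, the right side is

$$
\sum_t\phi_t\big(\psi_t-(1-p)\psi_{t+1}\big)\gtrsim\phi T^2(1+pT).
$$

On the left side, the coefficient of $y_t$ for $t\ge1$ is

$$
(\psi_{t-1}-2\psi_t+\psi_{t+1})+(1-\hat\rho)(\psi_t-\psi_{t+1})+p\ell\psi_t .
$$

It vanishes for $t\ge T$, and its modulus is at most $2+2|1-\hat\rho|T+p\ell T^2$. Under the first hypothesis, we obtain $\frac1T\sum_{t<T}|y_t|\gtrsim\phi/\ell\gtrsim h\sigma$. Jensen's inequality gives the first claim.

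Now let $\hat\rho\ge2$. Then $I_1\ge\frac32I_0$. If $I_j\ge\frac32I_{j-1}>0$, then $I_{j+1}\ge(1+\hat\rho/3-p\ell)I_j\ge\frac32I_j$. Hence all $I_j\ge1$, and $y_t\ge\phi$ for $t\ge1$. This gives the second claim. ∎

**Proof of Theorem 3.** For $x\ge1$, define

$$
H(x)=\frac{LDx}T+\frac{\sigma^2}{Nx}+\frac{\sigma^2}{(x+px^2)^2}.
$$

The last term is of order $\sigma^2\min\{x^{-2},p^{-2}x^{-4}\}$. Balancing the increasing term against each decreasing term gives $\inf_{x\ge1}H(x)\asymp\mathcal R$.

*Upper bound.* Given $x\ge1$, choose $\beta$ and $\eta$ so that $\theta=\min\{p,1/x\}$ and $\gamma=1/(400Lx)$. Then $\kappa\le2$, and $\omega=0$ if $\theta=p$. So (3) holds. Moreover, $hL=\theta/(400px)\lesssim1/(x+px^2)$. Theorem 1 gives $\mathcal E_T\lesssim H(x)$.

*Lower bound.* Fix any $\eta>0$ and $\beta\ge0$. The term $t=0$ on the instance $Lw^2/2$ gives $\mathcal E^\star\ge2LD/T$. This settles $T=1$. For $T\ge2$ there are three cases.

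1. Suppose $hL\ge1/2$. Then $\ell\ge3/16$, so one of the hypotheses of Lemma 5 holds. Hence $\mathcal E^\star\gtrsim LD/T+\sigma^2\gtrsim H(1)$.
2. Suppose $hL<1/2$, and either $\hat\rho\ge1$ or $\tau>T/2$. Then $\lambda=L/2$. By (15), together with Lemma 3(i) or the definition of $\tau$, we get $\mathcal E^\star\gtrsim LD$.
3. Otherwise $\lambda=L/2$, $\hat\rho<1$ and $\tau\le T/2$. Lemma 3(ii) verifies the first hypothesis of Lemma 5 and gives $\ell\ge1/(2\tau+2p\tau^2)$. By (15) and Lemmas 4 and 5, $\mathcal E^\star$ is at least a constant times each term of $H(\tau)$.

For $\beta=0$, we have $h=\gamma$ and $r_t=q^t$, so $\ell\tau\ge1/2$. Both arguments then apply with $\sigma^2/x^2$ as the last term of $H$. ∎

### A.5 Proof for the Schedule

Let $\gamma L\le c_0$ and $\varepsilon\le\min\{c_0,p\}$, where $c_0$ is a sufficiently small absolute constant. The parameters of Section 3.3 satisfy

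$$
2J\le pn\le3J,\qquad e^{-pn/8}\le\varepsilon^2,\qquad n\bar\beta h\le\tfrac92\gamma .
$$

Since $\varepsilon\le p$, the cycle length $P=2n+1+n'$ is of order $J/p$.

Condition on the start of a cycle. Let $x$ be the global model at that time, and let $\Delta=\frac1C\sum_i\|v_i-x\|^2$. Write $[Z]=(\mathbb E\|Z\|^2)^{1/2}$, and put

$$
\mathcal G=\|\nabla f(x)\|+2\sigma,\qquad \Lambda=\bar\beta\sqrt\Delta+\varepsilon\gamma\mathcal G,\qquad \varsigma^2=\frac{\sigma_l^2}{CJK}.
$$

Set $g_{i,k}=0$ whenever client $i$ has learning rate zero. This is determined by the past, so (4) still applies.

**Step 1: the iterates stay near $x$ in phases 1 and 2.** Let $\Omega^2$ be the largest value of $\frac1C\sum_i\mathbb E\|\frac1K\sum_{l<k}g_{i,l}\|^2$ over $k\le K$ and the rounds of phase 1. Put $\Theta=\sqrt\Delta+nh\Omega$.

At $\beta=\beta_c\le1/2$ we have $\theta=0$. So (4) becomes

$$
m^+=m-(1-p)hG,\tag{16}
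$$

and hence $[m]\le\Theta$. An active client has $v_i^+-\bar v=(1+\beta)m-\beta(v_i-\bar v)-hG_i$. Bounding the variance by the second moment about $\bar v$ gives

$$
V^+\le(1-p/2)V+\tfrac92p[m]^2+2ph^2\Omega^2.\tag{17}
$$

The last term is absent in phase 2. By induction, $V\le13\Theta^2$.

Each round therefore moves $w$ by at most $3\Theta$ in root mean square. The same bound holds for the distance from the local iterates to $w$, averaged over clients. So all these points are within $6n\Theta$ of $x$ in root mean square.

The splitting in Lemma 1 now gives $\Omega\le\mathcal G+6nL\Theta$. Since $6n^2hL\le27\varepsilon\gamma L\le1/2$, we get $\Theta\le2\sqrt\Delta+2nh\mathcal G$. Consequently,

$$
n\Theta=\varepsilon\bar\beta\Theta\le9\Lambda.\tag{18}
$$

**Step 2: the memory holds a full gradient.** By (16), phase 1 changes $\bar\beta m$ by $-\frac\gamma{CJ}\sum_t\sum_{i\in\mathcal N^t}G_i^t$. The normalized sum differs from $\nabla f(x)$ in three ways.

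- The gradient noise contributes a centered vector $e$. There are at most $CJ$ nonzero summands $G_i^t$, so $[e]\le\varsigma$.
- Evaluating gradients away from $x$ contributes at most $(pn/J)\,6nL\Theta=\mathcal O(L\Lambda)$.
- By the Chernoff bound, a given client is selected fewer than $J$ times with probability at most $e^{-pn/8}\le\varepsilon^2$. By Jensen's inequality, the missing summands contribute at most $\varepsilon\mathcal G$.

The initial value of $\bar\beta m$ has norm at most $\Lambda$. So after phase 1,

$$
\bar\beta m=-\gamma(\nabla f(x)+e)+\mathcal O(\Lambda),
$$

where errors are measured in $[\,\cdot\,]$.

Phase 2 leaves $m$ unchanged. By (17), it ends with $V\le13e^{-pn/2}\Theta^2+9[m]^2$. By (18),

$$
\bar\beta^2V\lesssim\Lambda^2+\gamma^2\|\nabla f(x)\|^2+\gamma^2\varsigma^2 .
$$

**Step 3: descent.** Phase 3 produces

$$
x^+=w+\bar\beta(m-\xi)=x-\gamma\nabla f(x)-(\gamma e+\bar\beta\xi)+\mathcal O(\Lambda).
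$$

The term in parentheses is centered, and $[\xi]^2\le V$. For small $c_0$, smoothness and Young's inequality give

$$
\mathbb Ef(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\mathcal O\big(\Lambda^2/\gamma+L\gamma^2\varsigma^2\big).\tag{19}
$$

After phase 3, the stored models have mean squared distance $\mathcal O(\bar\beta^2\Theta^2)=\mathcal O(\Lambda^2/\varepsilon^2)$ from $x^+$. Each round of phase 4 keeps $w=x^+$ and multiplies this expectation by $1-p$. So the next cycle starts with

$$
\bar\beta^2\,\mathbb E\Delta^+\lesssim\varepsilon^2\Lambda^2.\tag{20}
$$

**Proof of Theorem 4.** Index the cycles by $j$, and sum over the first $M=\lfloor T/P\rfloor+2$ of them. Since $\Delta_0=0$, (20) gives

$$
\sum_j\mathbb E\Lambda_j^2\lesssim\varepsilon^2\gamma^2\sum_j\big(\mathbb E\|\nabla f(x_j)\|^2+\sigma^2\big)
$$

for small $c_0$. Summing (19) then yields

$$
\frac1M\sum_{j<M}\mathbb E\|\nabla f(x_j)\|^2\lesssim\frac D{\gamma M}+\gamma L\varsigma^2+\varepsilon^2\sigma^2 .
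$$

Every global model in cycle $j$ is either within $\mathcal O(\Lambda_j)$ of $x_j$ or equal to $x_{j+1}$. Each cycle contains at most a fraction $3/M$ of the first $T$ rounds. So the same bound holds for $\mathcal E_T$.

Choose

$$
\gamma=\min\Big\{\frac{c_0}L,\sqrt{\frac D{LM\varsigma^2}}\Big\},\qquad \varepsilon=\min\Big\{c_0,\ p,\ \sqrt{\frac{LD}{\sigma^2T}}\Big\}.
$$

The theorem follows from $M\gtrsim pT/J$, which also gives $CJM\gtrsim NT$. ∎

## Appendix B. Proof of Generalization

### B.1 Some Important Lemmas

Constants may now depend on $c,K,L,L_G,U,N,C$ and $\beta$. The identities (5) hold with $\gamma_t=\alpha K\eta_t$, so $\gamma_tL=\nu/(t+1)$. Put

$$
Z_t=(\mathbb E\|z^t\|^2)^{1/2},\qquad W_t=(X_t+V_t)^{1/2}.
$$

**Lemma 6 (Growth of a perturbation).** *Run the FedInit recursion from time $j\ge1$ with adapted directions satisfying $\|g_{i,k}^t\|\le L\|w_{i,k}^t\|$. Suppose that, given the past, these directions are independent of $\mathcal N^t$. Suppose also that $Z_j+W_j=\mathcal O(1/j)$. Put $\pi_t=j^{-1}(t/j)^\nu$. Then, for a constant $\vartheta<1$ and all $t\ge j$,*

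$$
Z_t=\mathcal O(\pi_t),\qquad W_t=\mathcal O\big(\vartheta^{t-j}/j+\pi_t/t\big).
$$

*Proof.* By (5), the root mean square of the $G_i^t$ is at most $L(1+\eta_tL)^K(Z_t+W_t)$. With zero directions, (8) shows that $W^2$ contracts by the factor $\vartheta_0^2=1-p(1-\max\{\chi,\beta\}^2)<1$. Minkowski's inequality gives, for a constant $c_1$,

$$
Z_{t+1}\le\Big(1+\frac\nu t+\frac{c_1}{t^2}\Big)Z_t+\frac{c_1}tW_t,\qquad W_{t+1}\le\vartheta_0W_t+\frac{c_1}t(Z_t+W_t).
$$

Fix $\vartheta\in(\vartheta_0,1)$. Only boundedly many rounds have $\vartheta_0+c_1/t>\vartheta$, and they cost a constant factor. In every other round, the quantity $Z_t+\frac{c_1}{(1-\vartheta)t}W_t$ grows by a factor of at most $1+\nu/t+\mathcal O(t^{-2})$. This bounds $Z_t$. Unrolling the second recursion then bounds $W_t$. ∎

### B.2 Bounded Uniform Stability

The difference of the two runs obeys the *FedInit* recursion with directions

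$$
H_{i,k}^t(\widetilde w_{i,k}^t-w_{i,k}^t)+\iota_{i,k}^t .
$$

Here $H_{i,k}^t$ is a matrix of norm at most $L$, which exists by smoothness. The vector $\iota_{i,k}^t$ has norm at most $2L_G$, and it vanishes unless the changed sample is drawn. Neither depends on $\mathcal N^t$, given the past.

Keep these matrices fixed on each sample path. By linearity, the difference is a sum of components $j=1,\dots,T$, where component $j$ is driven only by the vectors $\iota^{j-1}_{i,k}$.

At time $j$, this component has size $\mathcal O(1/j)$, and it is nonzero with probability at most $K/S$. Apply Lemma 6 conditionally on the history at time $j$. The contribution of component $j$ to $\widetilde w^T-w^T$ then has expected norm $\mathcal O(S^{-1}j^{-1}(T/j)^\nu)$.

The first $t_0$ components all vanish except on an event of probability at most $Kt_0/S$. On that event, the loss difference is at most $U$. Hence

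$$
\mathcal E_{\rm stab}\lesssim\frac{t_0+(T/t_0)^\nu}S .
$$

Taking $t_0=\lceil T^{\nu/(1+\nu)}\rceil$ proves the upper bound of Theorem 6.

### B.3 The Matching Lower Bound

For a small constant $r>0$, choose an admissible loss $\varphi$ with $\varphi'(w)=-Lw$ on $[-2r,2r]$. For example, let $\varphi'$ return linearly to zero at $\pm4r$ and vanish beyond. All samples of the first dataset, and the test sample, have loss $\varphi$. The changed sample has loss $\varphi(\cdot+r)$. Take $w^0=0$, so the first run stays at zero.

Let $t_0=\lceil M_0T^{\nu/(1+\nu)}\rceil$, where the constant $M_0\ge1$ is chosen below. Take $T$ large enough that $2t_0\le T/2$.

For $t_0\le j\le2t_0$, let $E_j$ be the event that an active client first uses the changed sample at the last local step of round $j-1$. These events are disjoint. Since $S\ge T^2$, each has probability at least $p/(2S)$ for large $T$.

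On $E_j$, the second run has $z^j=\alpha cLr/(Nj)$ and $W_j=\mathcal O(1/j)$. Continue from this state with the linear directions $g_{i,k}=-Lw_{i,k}$, using the same client sets. Lemma 6 applies to this linear process. Put $y=\pi_T$, so that

$$
(4M_0)^{-1-\nu}\le y\le M_0^{-1-\nu}.
$$

The constants in the next two steps do not depend on $M_0$.

**The perturbation grows.** By (5),

$$
\mathbb Ez^{t+1}=(1+a_t)\mathbb Ez^t-a_t\chi\,\mathbb Ed^t,\qquad a_t=\alpha\big((1+\eta_tL)^K-1\big)=\frac\nu t+\mathcal O(t^{-2}).
$$

Let $\Pi_t=\prod_{l=j}^{t-1}(1+a_l)\asymp(t/j)^\nu$. By Lemma 6,

$$
\Big|\frac{\mathbb Ez^T}{\Pi_T}-z^j\Big|\lesssim\sum_{t=j}^{T-1}\frac{W_t}{t\,\Pi_t}=\mathcal O(j^{-2}).
$$

Also $W_T=o(y)$. So for large $T$, we have $\mathbb Ew^T\gtrsim y$ and $\mathbb E(w^T)^2\lesssim y^2$. The Paley–Zygmund inequality gives a constant $c_2>0$ with

$$
\Pr(|w^T|\ge c_2y)\ge c_2 .
$$

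**The process stays in the quadratic region.** By (5) and Lemma 6,

$$
\Big(\mathbb E\max_{j\le t\le T}|z^t|^2\Big)^{1/2}\lesssim\frac1j+\sum_{t=j}^{T-1}\frac{Z_t+W_t}t\lesssim y,\qquad \sum_{t=j}^TW_t^2\lesssim y^2 .
$$

Every global or local iterate in round $t$ is bounded by a constant times $|z^t|+(\frac1C\sum_i|v_i^t-z^t|^2)^{1/2}$. So some iterate leaves $[-2r,2r]$ with probability $\mathcal O(y^2)$. Choose $M_0$ so that this probability is at most $c_2/4$.

The changed sample is used again with probability at most $KT/S$, which is at most $c_2/4$ for large $T$. Outside these two events, the second run equals the linear process.

Given $E_j$, the loss difference is therefore at least $Lc_2^2y^2/2$ with probability at least $c_2/2$. This loss difference is bounded below by a positive constant. Summing over $j$ gives $\mathcal E_{\rm stab}\gtrsim t_0/S$, which completes the proof of Theorem 6. ∎
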